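# The Price of Refitting Submodels in the Linear Hazard Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hjort's focussed information criteria choose among least squares refits of Aalen's model on subsets of $r$ covariates. We determine how much these candidates can lose, even when the choice among them is perfect. The setting is local misspecification, with $r$ fixed as the sample grows, covariate-free censoring, hazards bounded below and cumulative hazards bounded above. Risk is the population average of the mean squared error of the cumulative hazard, at the worst time point. The best refit can be worse by a factor of order $\sqrt r$ than the best refit with inverse survival weights, and no reweighting gains a factor of larger order. In the extremal example, no data-driven choice of one submodel, or of one convex average, removes the loss. With the variance-minimising weights the factor rises to order $r$. Every weighting rule that uses only the current risk set and hazard, and treats the covariates symmetrically, loses a factor of order at least $\sqrt r/(\log r)^{3/2}$ in the worst case.

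**Keywords and phrases:** Aalen's linear model, focussed information criterion, inverse survival weights, lower bounds, model averaging, omitted covariates

---

## 1 Introduction: Are the Candidates Good Enough?

Suppose that $n$ possibly censored life-lengths are observed, along with covariate vectors $x_1,\ldots,x_n$ of length $r$. In the model of Aalen (1980) the cumulative hazard is linear in the covariates, $H(t\mid x)=x^{\rm t}A(t)$. Fitting the model with only the covariates in a set $I$ gives an estimator $\widetilde H_I(t\mid x)$. Hjort (2008) estimates the mean squared error of each such candidate and selects the smallest. This is done for one individual (the FIC) or on average over a population (the wFIC).

These criteria aim at the best candidate on the list. Our question is how good that candidate is. In ordinary linear regression, dropping covariates is an orthogonal projection, so a submodel has no more bias than it must. Aalen's estimator makes a new projection at each time, among those still at risk. An omitted effect may therefore build up in one risk set and wear off in another. The two contributions to the estimate need not cancel, and a bias remains after the effect has gone.

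We find the worst-case cost of this mechanism. Hjort's concluding remarks (2)–(4) suggest weighted least squares, a local asymptotic framework and model averaging, and we work with all three. Let $R_k^*$ be the limiting risk of the best submodel fitted with weights $k$, averaged over the population and maximised over time. Let $B$ be the smallest sum of dimension and squared approximation error among the submodels. Under the assumptions of Section 2, no weights bring $R_k^*$ below a constant times $B$, and the following holds.

| Weights | Worst-case order of $R_k^*/B$ |
|---|---|
| Inverse survival probability | $1$ |
| Plain, as in Hjort (2008) | $\sqrt r$ |
| Any symmetric rule using only the current risk set and hazard | at least $\sqrt r/(\log r)^{3/2}$ |
| Inverse hazard, as in Huffer and McKeague (1991) | $r$ |

Thus Hjort's candidates can be improved by a factor of order $\sqrt r$. Among symmetric rules that ignore the past, their worst case is already optimal up to logarithms. The weights that minimise the variance in every submodel have a much poorer worst case.

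Section 2 gives the framework. Section 3 shows that inverse survival weights attain the benchmark $B$, and that a data-driven selector attains it up to a factor $\log r$. The upper bound for plain weights is derived in Section 4. Section 5 constructs a family of examples with explicit risks, from which the lower bounds are obtained in Sections 6 and 7. Section 8 has some concluding remarks.

That selection in the risk set can distort additive hazard estimates is known. Hjort (2008, Section 2) identifies the function that a submodel actually estimates. Aalen (1989), Martinussen and Vansteelandt (2013) and Vansteelandt, Martinussen and Tchetgen Tchetgen (2014) treat situations where omitting covariates is harmless. Post, van den Heuvel and Putter (2024) study the bias caused by heterogeneous effects. Gandy and Hjort (2009) extend the FIC to partly constant effects, and ask how much optimal weights would really help; see also Hjort and Stoltenberg (2023).

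Oracle inequalities such as those of Gaïffas and Guilloux (2012) and Hansen, Reynaud-Bouret and Rivoirard (2015) measure the error of the hazard rate among those at risk. Least squares is an orthogonal projection in that norm, so the present loss does not arise there. We know of no earlier determination of the loss for cumulative hazards, nor of a lower bound that covers a whole class of weighting rules.

---

## 2 Weighted Estimators in Submodels

This section defines the estimators and their limiting risks. The time window is $[0,1]$. Censoring times are i.i.d., independent of life-lengths and covariates, with survival function $C$ and $C(1)>0$. We fix constants $0<\lambda<\Lambda$ and put
$$\gamma=\Lambda-\lambda\quad\text{and}\quad\sigma^2=(e^\Lambda-1)/C(1).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\lambda$, $\Lambda$ and $C(1)$.

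The covariates are i.i.d. from a compactly supported law $P$. We write $\mathrm E_*$ for expectation under $P$, and assume $\Sigma=\mathrm E_*xx^{\rm t}$ to be nonsingular. As in Hjort and Claeskens (2003) and Hjort's remark (3), the hazard at sample size $n$ is
$$x^{\rm t}\{\alpha(u)+\eta(u)/\sqrt n\},$$
with $\alpha$ and $\eta$ bounded and piecewise continuous. Let $A(t)=\int_0^t\alpha\,\mathrm du$, and define the following functions of $x$:
$$h_u=x^{\rm t}\alpha(u),\qquad S_u=\exp\{-x^{\rm t}A(u)\},\qquad f_t=\int_0^tx^{\rm t}\eta(u)\,\mathrm du.$$
The estimand is $H_n(t\mid x)=x^{\rm t}A(t)+f_t(x)/\sqrt n$. We call $(P,\alpha,\eta)$ a *configuration* if
$$h_u(x)\ge\lambda\quad\text{and}\quad x^{\rm t}A(1)\le\Lambda\quad\text{on the support of }P.\tag{1}$$

The covariates in $I_0=\{j:A_j\not\equiv0\}$ are protected, and the *candidates* are all index sets $I\supseteq I_0$. Any other submodel is inconsistent for $H_n(t\mid\cdot)$ at some $t$.

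A *weight* is a measurable function $k_u(x)$, bounded away from zero and infinity. It may be implemented by any predictable $k_{n,i}(u)$ with values in a fixed compact subset of $(0,\infty)$, provided $\max_i|k_{n,i}(u)-k_u(x_i)|\to0$ in probability for almost all $u$. With the usual counting and at-risk processes $N_i$ and $Y_i$, put
$$G_{n,I}=n^{-1}\sum_{i=1}^nY_ik_{n,i}x_{i,I}x_{i,I}^{\rm t},\qquad
\widetilde A_I(t)=\int_0^tG_{n,I}^{-1}\,n^{-1}\sum_{i=1}^nk_{n,i}x_{i,I}\,\mathrm dN_i,$$
and $\widetilde H_I(t\mid x)=x_I^{\rm t}\widetilde A_I(t)$. The plain weight is $k=1$.

Let $M_i$ be the counting process martingales. Since $\alpha$ vanishes outside $I$,
$$\sqrt n\{\widetilde A_I(t)-A_I(t)\}=\int_0^tG_{n,I}^{-1}\Bigl\{n^{-1}\sum_{i=1}^nY_ik_{n,i}x_{i,I}x_i^{\rm t}\eta\,\mathrm du+n^{-1/2}\sum_{i=1}^nk_{n,i}x_{i,I}\,\mathrm dM_i\Bigr\}.$$
Every risk set contains the one at time 1. The inverses are therefore uniformly bounded with probability tending to one, and the jumps are then $O(n^{-1/2})$. By the law of large numbers and bounded convergence, the drift and the predictable variation converge to continuous deterministic limits. These are expressed through
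$$G(u)=C(u)\,\mathrm E_*(k_uS_uxx^{\rm t})\quad\text{and}\quad\Omega(u)=C(u)\,\mathrm E_*(k_u^2S_uh_uxx^{\rm t}).$$
Under these two conditions the martingale term is asymptotically Gaussian, jointly over $I$, by Rebolledo's theorem (Andersen et al., 1993, Ch. II.5).

To state the limit, let $\mathcal V_I$ be the space of linear functions of $x_I$. Let $\Pi_{I,u}$ be the orthogonal projection onto $\mathcal V_I$ for the inner product $\mathrm E_*(k_uS_ugg')$. Put $Z(t)=x^{\rm t}\int_0^tG^{-1}\mathrm dV$, where $V$ is a Gaussian martingale with variance increments $\Omega\,\mathrm du$. Then, jointly over all candidates,
$$\sqrt n\{\widetilde H_I(t\mid\cdot)-H_n(t\mid\cdot)\}\to_dZ_I(t)=\int_0^t\Pi_{I,u}\{\mathrm df_u+\mathrm dZ(u)\}-f_t.\tag{2}$$

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. A subscript $I$ on a matrix denotes its $I\times I$ block. We define ${\rm mse}_k(I,x,t)=\mathrm E\{Z_I(t)(x)\}^2$ and
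$$R_k(I,t)=\mathrm E\|Z_I(t)\|^2=\|\mathrm EZ_I(t)\|^2+{\rm Tr}\Bigl(\Sigma_I\int_0^tG_I^{-1}\Omega_IG_I^{-1}\,\mathrm du\Bigr).\tag{3}$$
For $k=1$ these are the limits of the quantities estimated by the FIC and by the population wFIC. The risk of the best candidate is
$$R_k^*=\min_I\sup_tR_k(I,t).$$

For a general estimator $H^*$, *limiting risk* at time $t$ means
$$\lim_{T\to\infty}\liminf_{n\to\infty}\mathrm E\min\{T,\ n\|H^*-H_n(t\mid\cdot)\|^2\}.$$
This agrees with (3) for the candidates, and it does not require finite-sample moments.

---

## 3 A Benchmark, and Weights that Attain It

Here we identify the best risk obtainable with any weights. Let $d_I$ be the supremum over $t$ of the $L^2(P)$ distance from $f_t$ to $\mathcal V_I$, and put
$$B=\min_I\{|I|+d_I^2\}.$$

The integral in (2) lies in $\mathcal V_I$, so $\sup_tR_k(I,t)\ge d_I^2$. The matrix Cauchy–Schwarz inequality and (1) give
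$$G_I^{-1}\Omega_IG_I^{-1}\succeq\{C\,\mathrm E_*(Sx_Ix_I^{\rm t}/h)\}^{-1}\succeq\lambda\Sigma_I^{-1},\tag{4}$$
with equality in the first step when $k=1/h$. Hence $R_k(I,1)\ge\lambda|I|$. Together these bounds show that $R_k^*\ge\lambda B/(1+\lambda)$ for every weight.

Now take $k=1/S$. This weight can be implemented as $\exp\{x_i^{\rm t}\widehat A(u-)\}$, truncated to $[1,e^\Lambda]$, where $\widehat A$ is the plain full-model estimator. It restores the baseline covariate distribution in each risk set. Reweighting in order to control the limit of a misspecified fit is a familiar idea; see Shimodaira (2000) and, for the Cox model, Xu and O'Quigley (2000).

With this weight, $\Pi_{I,u}$ equals the $L^2(P)$ projection $\Pi_I$ for all $u$. Therefore
$$Z_I(t)=\Pi_I\{f_t+Z(t)\}-f_t,\qquad{\rm Var}\langle g,Z(t)\rangle=\int_0^t\frac{\mathrm E_*(g^2h_u/S_u)}{C(u)}\,\mathrm du\le\sigma^2\|g\|^2\tag{5}$$
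for all linear $g$. It follows that $R_{1/S}(I,t)\le d_I^2+\sigma^2|I|$.

The set $I$ may also be chosen from the data, by the penalisation argument of Foster and George (1994) and Birgé and Massart (2001). Fix $t>0$, put $\tau=16\sigma^2\log(2r)$, and let $\widehat I$ minimise
$$\sum_{i=1}^n\{\widetilde H_I(t\mid x_i)-\widetilde H_{\rm full}(t\mid x_i)\}^2+\tau|I|,\tag{6}$$
with inverse survival weights in all fits.

Drop $t$ from the notation. The limit of (6) is $\|(1-\Pi_I)(f+Z)\|^2+\tau|I|$. Ties have probability zero because $Z$ is nondegenerate. The normalised error of the selected estimator thus tends in distribution to $\widehat f-f$, where $\widehat f=\Pi_{\widehat I}(f+Z)$ and $\widehat I$ now minimises the limit criterion. Comparison with $\Pi_If$ gives, for each candidate $I$,
$$\|\widehat f-f\|^2\le d_I^2+\tau(|I|-|\widehat I|)+2\langle Z,\widehat f-\Pi_If\rangle.$$
The last term is at most $4\|\Pi_{I\cup\widehat I}Z\|^2+\frac12\|\widehat f-f\|^2+\frac12d_I^2$, so
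$$\|\widehat f-f\|^2\le3d_I^2+4\tau|I|+2\max_{I'}\{4\|\Pi_{I'}Z\|^2-\tau|I'|\}.$$
By (5), $\mathrm E\exp\{\|\Pi_{I'}Z\|^2/(4\sigma^2)\}\le2^{|I'|/2}$. Jensen's inequality then bounds the mean of the maximum by $16\sigma^2\log\sum_{I'}r^{-|I'|}\le16\sigma^2$. We have proved the following.

**Theorem 1.** *In every configuration, $R_k^*\gtrsim B$ for all weights $k$, and $R_{1/S}^*\asymp B$. At each $t>0$, the estimator selected by (6) has limiting risk $\lesssim B\log(2r)$.*

---

## 4 Bias and Variance Bounds for the Plain Estimators

We next bound the excess of $R_1^*$ over the benchmark. Let $k=1$, fix a candidate $I$, and write
$$\Pi_u=\Pi_{I,u},\qquad F(u)=\mathrm E_*(S_ux_Ix_I^{\rm t}).$$
Then $G_I=CF$ and $\Omega_I=-CF'$. Since $F(0)=\Sigma_I$ and $F(t)\succeq e^{-\Lambda}\Sigma_I$,
$$\int_0^tF^{-1}(-F')F^{-1}\,\mathrm du=F(t)^{-1}-F(0)^{-1}\preceq(e^\Lambda-1)\Sigma_I^{-1}.\tag{7}$$
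The variance term of (3) is therefore at most $\sigma^2|I|$.

For the bias, differentiate $\Pi_ug=x_I^{\rm t}F(u)^{-1}\mathrm E_*(S_ux_Ig)$ with $g$ fixed. The derivative is $-\Pi_u\{h_u(g-\Pi_ug)\}$. With $f_u^\perp=f_u-\Pi_uf_u$, integration by parts in (2) yields
$$\mathrm EZ_I(t)=-f_t^\perp+\int_0^t\Pi_u(h_uf_u^\perp)\,\mathrm du.\tag{8}$$
The first term is the present approximation error, and the second is what remains of the earlier ones. Since $S_u\le1$, the minimising property of $\Pi_u$ gives
$$\mathrm E_*\{S_u(f_u^\perp)^2\}\le d_I^2,\qquad\text{whence}\qquad\|f_t^\perp\|^2\le e^\Lambda d_I^2.$$

To bound the second term, take $g=x_I^{\rm t}v$ with $\|g\|=1$, and put $g_u=x_I^{\rm t}F(u)^{-1}\Sigma_Iv$. The inner product of $g$ with the integral in (8) equals $\int_0^t\mathrm E_*(S_uh_ug_uf_u^\perp)\,\mathrm du$. By Cauchy–Schwarz and (7), its square is at most
$$\int_0^t\mathrm E_*(S_uh_ug_u^2)\,\mathrm du\int_0^t\mathrm E_*\{S_uh_u(f_u^\perp)^2\}\,\mathrm du\le(e^\Lambda-1)\,\kappa\,d_I^2,$$
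where
$$\kappa=\int_0^1\max_xh_u(x)\,\mathrm du$$
and the maximum is over the support of $P$. Consequently
$$R_1(I,t)\le2e^\Lambda(1+\kappa)d_I^2+\sigma^2|I|.\tag{9}$$

The number $\kappa$ is large only if different individuals have high hazards at different times. Linearity and positivity limit this, by the determinant argument used for Auerbach's lemma. Choose $|I_0|$ support points $x^{(j)}$ that maximise the absolute determinant of the vectors $x^{(j)}_{I_0}$. By Cramer's rule, $x_{I_0}$ is a combination of these vectors with coefficients in $[-1,1]$, for every $x$ in the support. Hence $h_u(x)\le\sum_jh_u(x^{(j)})$, and integration gives
$$\kappa\le\Lambda|I_0|\le\Lambda B.$$

Since $\kappa\ge\lambda$, (9) now shows that $R_1^*\lesssim\kappa B\lesssim B^2$. Applied to the full model, it gives $R_1^*\le\sigma^2r$. As $\min(B^2,r)\le\sqrt r\,B$, we reach the upper bound.

**Theorem 2.** *In every configuration with $r$ covariates,*
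$$R_1^*\lesssim\min(\kappa,\sqrt r)\,B.$$

---

## 5 Exact Risk Calculations for Transient Effects

This section constructs configurations in which (2) can be solved for all candidates at once.

Fix integers $p\ge1$ and $m\ge2$, a number $a>0$, and put $b=2am$. Each individual belongs to one of the groups $0,\ldots,p$, with positive probabilities $\pi_0,\ldots,\pi_p$ and $\pi_0\ge\frac12$. Write $1_j$ for the indicator of group $j$. The individual also has a level, uniform on $\{1,\ldots,m\}$, and symmetric signs $\xi_1,\ldots,\xi_p$. Group, level and signs are independent. For $1\le j\le p$ and $1\le l\le m$, define
$$\phi_j=\xi_j(1_0+a1_j),\qquad z_{j,l}=\xi_j\Bigl\{\frac1m1_0+b\Bigl(1\{\text{level}=l\}-\frac1m\Bigr)1_j\Bigr\}.$$
Note that $\sum_lz_{j,l}=\xi_j1_0$. As in additive secret sharing, the large terms cancel only when all $m$ summands are present.

The covariates are the constant 1, the $2p$ variables $1_j\pm\phi_j$, and the $pm$ variables $z_{j,l}$. They are linearly independent. To reach a given $r>1+p(m+2)$ we append further independent signs, which have no effect on the hazard. We take
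$$h_u=\lambda+\sum_{j=1}^pq_j(u)1_j,\qquad f_u=\sum_{j=1}^pD_j(u)\,\xi_j1_0,$$
where $q_j\ge0$, $\int_0^1q_j\,\mathrm du=\gamma$ and $D_j(0)=D_j(1)=0$. Then (1) holds, $I_0$ consists of the first $2p+1$ covariates, and $f_1=0$.

Suppose that the weight is constant within groups at each time. Let $k_j$, $S_j$ and $h_j$ denote the values in group $j$, as functions of time. By *block $j$* we mean the span of $\phi_j,z_{j,1},\ldots,z_{j,m}$. It equals
$$\mathbb R\,\xi_j1_0\oplus\mathcal M_j,$$
where $\mathcal M_j$ is the $m$-dimensional space of functions $\xi_j1_j\,c(\text{level})$.

All these summands, the space of functions of the group, and the appended signs are mutually orthogonal under any measure whose $P$-density is constant within groups. Hence each $\Pi_{I,u}$ acts on the blocks separately, and the corresponding components of $Z$ are independent. In block $j$ the component is $W\xi_j1_0+\zeta$, for independent Gaussian martingales $W$ and $\zeta$. The scalar $W$ has variance rate $v_0/\pi_0$. The process $\zeta$ is isotropic in $\mathcal M_j\subset L^2(P)$, with variance rate $v_j$ in each direction. Here, for $0\le j\le p$,
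$$v_j=\frac{h_j}{S_jC}\ge\lambda,\qquad\int_0^1v_j\,\mathrm du\le\sigma^2.$$

Fix $j$ and a candidate, and let $J$ be the set of $l$ for which $z_{j,l}$ is included. If $J$ is *complete*, that is $|J|=m$, the part of $Z_I(1)$ in block $j$ is
$$W(1)\xi_j1_0+\zeta(1),\qquad\text{with}\quad\mathrm E\|\zeta(1)\|^2\ge\lambda m.\tag{10}$$

Suppose next that $J$ is *incomplete*. The restrictions to group $j$ of $\phi_j$ and the included $z_{j,l}$ form a basis of the functions $g=\xi_j1_jc$ for which $c$ is constant outside $J$. Write $c_{\rm out}$ for that constant, and let a bar denote the average over levels. Within the block, the candidate contains exactly one extension $g+\Gamma(g)\xi_j1_0$ of each such $g$. Evaluation on the basis shows that
$$\Gamma(g)=\frac{\bar c}a+\frac{\bar c-c_{\rm out}}b=\frac{\overline{c(1+\omega)}}a,\qquad\omega=\frac1{2m}\Bigl(1-\frac m{|J^c|}1_{J^c}\Bigr).$$
We have $\bar\omega=0$ and $|\omega|\le\frac12$. Put
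$$\theta=1+\overline{\omega^2}\in[1,2],\qquad\psi_J=a\,\xi_j1_j(1+\omega)/\theta.$$
Then $\psi_J$ is orthogonal to the kernel of $\Gamma$, and
$$\Gamma(\psi_J)=1,\qquad\|\psi_J\|^2=a^2\pi_j/\theta,\qquad|\psi_J|\ge a/4\ \text{ in group }j.\tag{11}$$

The candidate's part of the block is thus the sum of this kernel and the line through $\xi_j1_0+\psi_J$, and the sum is orthogonal at every time. Let $P_J$ be the projection onto the kernel. It does not depend on time. By (2), the part of $Z_I(1)$ in block $j$ is
$$P_J\zeta(1)+\beta_J(\xi_j1_0+\psi_J),\tag{12}$$
where
$$\beta_J=\int_0^1\rho(\theta y_j)\,(\mathrm dD_j+\mathrm dW)+\int_0^1\{1-\rho(\theta y_j)\}\,\mathrm dU_J\tag{13}$$
and
$$\rho(y)=\frac y{1+y},\qquad y_j=\frac{\pi_0k_0S_0}{a^2\pi_jk_jS_j},\qquad U_J=\frac{\langle\zeta,\psi_J\rangle}{\|\psi_J\|^2}.$$
The martingale $U_J$ is independent of $W$ and has variance rate $\theta v_j/(a^2\pi_j)$. The expected squared norm of (12) is at least
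$$(\pi_0+\tfrac12a^2\pi_j)\,\mathrm E\beta_J^2.\tag{14}$$
The dependence on $J$ is controlled by
$$\rho(\theta y')-\rho(\theta y)=\frac{\theta(y'-y)}{(1+\theta y)(1+\theta y')}\ge\tfrac12\{\rho(y')-\rho(y)\}\quad\text{for }y'\ge y.\tag{15}$$

We shall mostly use the following *standard schedule*, which has a parameter $\varepsilon>0$. Divide $[0,1]$ into $p$ equal phases, and each phase into thirds. Outside phase $j$, both $D_j$ and $q_j$ vanish. Inside it:

- in the first third, $q_j=0$ and $D_j$ moves linearly from $0$ to $-\varepsilon$;
- in the middle third, $q_j=3p\gamma$ and $D_j=-\varepsilon$;
- in the last third, $q_j=0$ and $D_j$ returns linearly to $0$.

For this schedule,
$$|f_u(x)|\le\varepsilon,\qquad B\le2p+1+\varepsilon^2,\qquad\kappa=\lambda+p\gamma.\tag{16}$$
If $y_j$ takes constant values $y^-$ and $y^+$ in the first and last thirds of phase $j$, then
$$\mathrm E\beta_J=\varepsilon\{\rho(\theta y^+)-\rho(\theta y^-)\}.\tag{17}$$

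---

## 6 Lower Bounds for the FIC and wFIC Candidates

We now show that Theorem 2 is sharp, and that selection and averaging do not close the gap. Use plain weights and the standard schedule, with
$$\pi_0=\frac12,\qquad\pi_j=\frac1{2p},\qquad a=\sqrt p,\qquad m=p+1,\qquad\varepsilon=\frac{2(1+6\sigma)\sqrt m}{\rho(e^\gamma)-\frac12}.$$
Then $B\lesssim p$ by (16). Also $y^-=1$ and $y^+=e^\gamma$, so (15) and (17) give
$$\mathrm E\beta_J\ge(1+6\sigma)\sqrt m\quad\text{for every incomplete }J.\tag{18}$$

Consider first an individual $x$ in a group $j\ge1$. All other blocks vanish at $x$, and the components outside the blocks are centred. If $J$ is incomplete, (11) and (18) show that the squared bias at time 1 is at least $pm/16$. If $J$ is complete, the variance is at least $\mathrm E\{\zeta(1)(x)\}^2\ge\lambda m/\pi_j=2\lambda pm$.

For comparison, consider the narrow model $I_0$ with inverse survival weights. It is unbiased at time 1. Its space has the orthonormal basis formed by the $1_j/\sqrt{\pi_j}$ and the $\phi_j$, and the squares of these functions sum to at most $3p$. By (5), its variance is at most $3\sigma^2p$ at every $x$.

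Consider next the convex hull of the plain errors $Z_I(1)$, and fix a block. From (13), ${\rm Var}\,\beta_J\le6\sigma^2$. By (18) and a union bound, the probability that $\beta_J<\sqrt m$ for some incomplete $J$ is at most $2^me^{-3m}<\frac1{32}$.

The Paley–Zygmund inequality gives $\Pr\{\chi_m^2\ge m/2\}\ge\frac18$. Since $W$ and $\zeta$ are independent, the following hold together with probability at least $\frac1{16}-\frac1{32}=\frac1{32}$:
$$W(1)\ge0,\qquad\|\zeta(1)\|^2\ge\lambda m/2,\qquad\beta_J\ge\sqrt m\ \text{ for all incomplete }J.$$

On this event, take any convex combination of the errors. Let $w$ be the total weight on candidates with complete $J$, and $w_J$ the total weight on each incomplete $J$. Put
$$\bar\beta=\sum_Jw_J\beta_J\ge(1-w)\sqrt m,$$
and let $\nu$ be the norm of the combination's part in the block. Restricting (10) and (12) to group 0 gives $\nu\ge\bar\beta/\sqrt2$. Taking the inner product with $\zeta(1)/\|\zeta(1)\|$ gives
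$$\nu\ge w\|\zeta(1)\|-\bar\beta/\sqrt2,$$
because each $P_J$ is positive semidefinite and $\|\psi_J\|^2\le\frac12$. It follows that
$$1-w\le\nu\sqrt{2/m}\quad\text{and}\quad w\le2\nu\sqrt{2/(\lambda m)}.$$
Adding these yields $\nu^2\gtrsim m$. Summing over the $p$ orthogonal blocks, we obtain
$$\mathrm E\,{\rm dist}^2\bigl(0,{\rm conv}\{Z_I(1):I\supseteq I_0\}\bigr)\gtrsim pm.$$
The distance is a continuous function of the errors. By (2), the bound therefore applies to the limiting risk of every convex combination of the estimators, however its coefficients are chosen.

Given $r\ge5$ and $\kappa_0\ge\Lambda$, we finally let $p$ be the largest integer with $1+p(p+3)\le r$ and $\lambda+p\gamma\le\kappa_0$. Then $p\asymp\min(\kappa_0,\sqrt r)$, and we have the following result.

**Theorem 3.** *Let $r\ge5$, $\kappa_0\ge\Lambda$ and $\mu=\min(\kappa_0,\sqrt r)$. There is a configuration with $r$ covariates, $\kappa\le\kappa_0$ and $B\lesssim\mu$ that has these properties.*

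*(a) The narrow model with inverse survival weights has $\sup_tR_{1/S}(I_0,t)\lesssim\mu$ and $\max_x{\rm mse}_{1/S}(I_0,x,1)\lesssim\mu$.*

*(b) For all $x$ in a set of probability $\frac12$, every plain candidate has ${\rm mse}_1(I,x,1)\gtrsim\mu^2$.*

*(c) Every convex combination $\sum_Iw_{n,I}\widetilde H_I(1\mid x)$ of plain candidates has limiting risk $\gtrsim\mu^2$. The coefficients may depend on the data and on the true parameters, but not on $x$.*

*With Theorem 2, it follows that the supremum of $R_1^*/B$ over configurations with $r$ covariates and $\kappa\le\kappa_0$ has exact order $\min(\kappa_0,\sqrt r)$.*

REMARK. In this example the omitted covariates never change anyone's cumulative hazard by more than $\varepsilon/\sqrt n$, and at time 1 they do not change it at all. Omitting them nevertheless leaves a bias of order $\sqrt p\,\varepsilon/\sqrt n$ for half the population. A similar square root amplification of a uniform modelling error, with a different cause, occurs in linear bandits (Lattimore, Szepesvári and Weisz, 2020). When $\mu=\sqrt r$, the best plain candidate improves on the full model by at most a constant factor. The feasible rule (6) then beats it at time 1 by a factor $\gtrsim\sqrt r/\log r$. ∎

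---

## 7 Lower Bounds for Other Weights

Inverse survival weights use the history of the cohort. We show here that symmetric rules which ignore this history cannot do much better than plain weights.

Let $Q_u\propto S_uP$ be the covariate distribution among those at risk at time $u$. A *risk-set rule* assigns to each configuration a weight of the form
$$k_u(x)=\mathcal K\bigl(x;Q_u,\alpha(u)\bigr),$$
which is used for all submodels. We require that the order and signs of the covariates do not matter:
$$\mathcal K(Tx;TQ,T\alpha)=\mathcal K(x;Q,\alpha)$$
for every signed permutation matrix $T$, where $TQ$ is the image law. No continuity is assumed. The class contains the plain weight, the inverse hazard weight, and weights based on leverage in the current risk set.

Such a rule can react to the group sizes, so no single example will serve for all rules. We vary the initial group sizes and average. Use the standard schedule with
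$$a^2=p^2m,\qquad L=\lceil2\gamma^{-1}\log(pm)\rceil,\qquad\varepsilon^2=mL.$$
For $s\in\{0,\ldots,L\}^p$, let $P^s$ be the covariate law with $\pi_j/\pi_0=e^{-\gamma s_j}/p$. All these laws have the same support, and they satisfy
$$\pi_0\ge\tfrac12,\qquad a^2\pi_j=\pi_0\,pm\,e^{-\gamma s_j}.\tag{19}$$

Flipping one of the signs, or permuting the levels, acts on the covariates as a signed permutation that preserves $Q_u$ and $\alpha(u)$. These operations are transitive on the support points of each group. The weight is therefore constant within groups, and Section 5 applies.

Start from $P^s$ with $s\in\{0,\ldots,L-1\}^p$, and let $e_1,\ldots,e_p$ be the unit vectors. During the first third of phase $j$, the risk set has law $P^{s+e_1+\cdots+e_{j-1}}$. During the last third it has law $P^{s+e_1+\cdots+e_j}$. In both periods $h_u\equiv\lambda$, so $y_j$ is one and the same function of the risk-set law.

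Let $\mathcal R_j(s)$ be the expected squared norm of the error in block $j$ at time 1, minimised over $J$. We claim that, when all coordinates other than $s_j$ are fixed,
$$\sum_{s_j=0}^{L-1}\mathcal R_j(s)\gtrsim m.\tag{20}$$
By the preceding paragraph there are numbers $\rho_0,\ldots,\rho_L$ such that, when $s_j=i$, we have $\rho(y^-)=\rho_i$ and $\rho(y^+)=\rho_{i+1}$. A complete $J$ always costs at least $\lambda m$, by (10). For incomplete $J$ there are three cases.

*Case 1: $\rho_0>\frac14$.* Take $s_j=0$. In the first third of phase $j$, the integrand of $\mathrm dW$ in (13) exceeds $\frac14$. Hence ${\rm Var}\,\beta_J\ge\lambda/(48p\pi_0)$. By (14) and (19), $\mathcal R_j(s)\ge\lambda m/96$.

*Case 2: $\rho_L<\frac34$.* Take $s_j=L-1$. In the last third, the integrand of $\mathrm dU_J$ is at least $\frac12(1-\rho_L)>\frac18$. In that period $v_j\ge\lambda e^\gamma$, while $a^2\pi_j\le\pi_0e^\gamma/(pm)$ by the choice of $L$. The variance rate of $U_J$ is thus at least $\lambda pm/\pi_0$. By (14), $\mathcal R_j(s)\ge\lambda m/192$.

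*Case 3: $\rho_0\le\frac14$ and $\rho_L\ge\frac34$.* When $s_j=i$, formulae (14), (15) and (17) give
$$\mathcal R_j(s)\ge\min\{\lambda m,\ \tfrac18mL(\rho_{i+1}-\rho_i)^2\}.$$
By Cauchy–Schwarz, $\sum_i(\rho_{i+1}-\rho_i)^2\ge1/(4L)$. The sum in (20) is therefore at least $m\min(\lambda,\frac1{32})$.

This proves (20). The average of $\sum_j\mathcal R_j(s)$ over $s\in\{0,\ldots,L-1\}^p$ is consequently $\gtrsim pm/L$. For some $s$, then,
$$\min_IR_k(I,1)\gtrsim pm/L,\qquad\text{while}\qquad B\le2p+1+mL.$$
For large $r$ we may take $p=\lfloor\frac12\sqrt{r\log r}\rfloor$ and $m=\lfloor\frac12\sqrt{r/\log r}\rfloor$, so that $L\asymp\log r$.

**Theorem 4.** *There is an $r_0$, depending only on $\lambda$ and $\Lambda$, with the following property. For each $r\ge r_0$ and each risk-set rule, some configuration with $r$ covariates has*
$$B\lesssim\sqrt{r\log r}\quad\text{and}\quad\min_IR_k(I,1)\gtrsim r/\log r.$$
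*In particular, $R_k^*/B\gtrsim\sqrt r/(\log r)^{3/2}$ in that configuration.*

The variance-minimising weight $k=1/h$ fares worse still, since its projections can oscillate while the risk set hardly changes. Let $r\ge5$, and take
$$p=1,\qquad a=1,\qquad\pi_0=\pi_1=\tfrac12,\qquad m=r-3.$$
In place of the standard schedule, divide $[0,1]$ into $2m$ equal intervals. On the odd ones, $q_1=0$ and $D_1$ moves linearly from $0$ to $-1$. On the even ones, $q_1=2\gamma$ and $D_1$ returns linearly to $0$. Then $B\le4$ and $\kappa=\Lambda$, so $R_1^*\lesssim1$ by Theorem 2.

With $k=1/h$ we have $y_1=(1+q_1/\lambda)S_0/S_1$, where $S_0/S_1$ is nondecreasing and lies in $[1,e^\gamma]$. On an odd interval, $y_1$ therefore has a constant value $y\in[1,e^\gamma]$. On the following interval it is at least $(1+2\gamma/\lambda)y$. By (13) and (15), every incomplete $J$ has
$$\mathrm E\beta_J\ge\tfrac12m\min_{1\le y\le e^\gamma}\bigl\{\rho\bigl((1+2\gamma/\lambda)y\bigr)-\rho(y)\bigr\}\gtrsim m.$$
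With (10) and (14), this shows that every candidate has risk $\gtrsim m$ at time 1.

In the other direction, (4) shows that the full model has no larger variance with weight $1/h$ than with weight $1/S$. Hence $R_{1/h}^*\le\sigma^2r\le\sigma^2rB$ in every configuration.

**Theorem 5.** *For $r\ge5$, the supremum of $R_{1/h}^*/B$ over configurations with $r$ covariates has exact order $r$. This order is reached in a configuration with $\lambda\le h_u\le\lambda+2\gamma$ in which $R_1^*\lesssim1$.*

---

## 8 Concluding Remarks

We close with some comments on the scope of the results.

(1) All risks are limits as $n\to\infty$ with the configuration fixed. We make no claim about the sample size needed to see these effects. The examples are built to be extreme, and their covariates are strongly collinear. Theorem 2 also gives reassurance: if hazard rates are bounded by a constant, then so is $\kappa$, and Hjort's best candidate is within a constant factor of the benchmark.

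(2) Taking the supremum over time makes the comparison harder for the reweighted estimator, which must do well also while the omitted effects are present. At the single time $t=1$, plain weights can lose a factor of order $r$. To see this, use the example of Section 6 with $p=1$ and $m=r-3$. Every plain candidate has $R_1(I,1)\gtrsim m$ by (10), (14) and (18), whereas $R_{1/S}(I_0,1)\le3\sigma^2$.

(3) Theorems 3(b), 4 and 5 concern the best fixed candidate, which is what a focussed criterion tries to find. Theorem 3(c) also covers data-driven selection and averaging, when the same choice is made for all individuals. Our lower bounds do not cover data-driven choices that vary with $x$, submodels that change over time, or the partly parametric candidates of Gandy and Hjort (2009).

(4) Plain weights form a risk-set rule. By Theorems 2 and 4, the best worst-case factor in that class lies between the orders $\sqrt r/(\log r)^{3/2}$ and $\sqrt r$. We do not know whether some risk-set rule gains a logarithmic factor over plain weights.

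---

## References

1. Aalen, O.O. (1980). A model for nonparametric regression analysis of counting processes. In *Mathematical Statistics and Probability Theory*, Lecture Notes in Statistics **2**, 1–25. Springer.

2. Aalen, O.O. (1989). A linear regression model for the analysis of life times. *Statistics in Medicine*, **8**, 907–925.

3. Andersen, P.K., Borgan, Ø., Gill, R.D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer.

4. Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society*, **3**, 203–268.

5. Foster, D.P. and George, E.I. (1994). The risk inflation criterion for multiple regression. *Annals of Statistics*, **22**, 1947–1975.

6. Gaïffas, S. and Guilloux, A. (2012). High-dimensional additive hazards models and the Lasso. *Electronic Journal of Statistics*, **6**, 522–546.

7. Gandy, A. and Hjort, N.L. (2009). Focused information criteria for semiparametric linear hazard regression. Manuscript, arXiv:2603.02861.

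8. Hansen, N.R., Reynaud-Bouret, P. and Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli*, **21**, 83–143.

9. Hjort, N.L. (2008). Focused information criteria for the linear hazard regression model. In *Statistical Models and Methods for Biomedical and Technical Systems.* Birkhäuser. Also arXiv:2605.04086.

10. Hjort, N.L. and Claeskens, G. (2003). Frequentist model average estimators. *Journal of the American Statistical Association*, **98**, 879–899.

11. Hjort, N.L. and Stoltenberg, E.Aa. (2023). The partly parametric and partly nonparametric additive risk model. *Lifetime Data Analysis*, **29**. Also arXiv:2603.02723.

12. Huffer, F.W. and McKeague, I.W. (1991). Weighted least squares estimation for Aalen's additive risk model. *Journal of the American Statistical Association*, **86**, 114–129.

13. Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *Proceedings of the 37th International Conference on Machine Learning.*

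14. Martinussen, T. and Vansteelandt, S. (2013). On collapsibility and confounding bias in Cox and Aalen regression models. *Lifetime Data Analysis*, **19**, 279–296.

15. Post, R.A.J., van den Heuvel, E.R. and Putter, H. (2024). Bias of the additive hazard model in the presence of causal effect heterogeneity. *Lifetime Data Analysis*, **30**, 383–403.

16. Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, **90**, 227–244.

17. Vansteelandt, S., Martinussen, T. and Tchetgen Tchetgen, E.J. (2014). On adjustment for auxiliary covariates in additive hazard models for the analysis of randomized experiments. *Biometrika*, **101**, 237–244.

18. Xu, R. and O'Quigley, J. (2000). Estimating average regression effect under non-proportional hazards. *Biostatistics*, **1**, 423–439.
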